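\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\nn}[1]{\|#1\|_{(s)}}
\newcommand{\dti}{d_{2\to\infty}}

\begin{document}
\title{Gap-Free Entrywise Guarantees for Spectral Clustering of High-Dimensional Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
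\maketitle

\begin{abstract}
We study spectral clustering of the $n$ rows of a random $n\times m$ adjacency matrix with edge probabilities at most $p$, where $m$ may be much larger than $n$. Braun (2023) obtained an entrywise eigenvector bound, and hence exact recovery, at the optimal sparsity $nmp^2\gtrsim\log n$. That result needs a block model with a bounded number of balanced communities on each side and a spectral gap of the largest possible order. We prove an entrywise bound that reaches the same sparsity and applies to every matrix of edge probabilities, with no condition on its spectrum or rank. As a consequence, a spectral algorithm exactly recovers any number of communities of size at least $s$, whose mean profiles are $\Delta$ apart, as soon as
\[ \Delta^2/p\ \gtrsim\ \sqrt{m\log n/s}+\sqrt{nm}/s+(n/s)\log n .\]
The columns need no community structure, and profiles may vary inside a community by a small constant fraction of $\Delta$. For $m\ge n\log^2n$ the last term is redundant. We show that the first term is necessary for every estimator, and we prove a low-degree lower bound matching the second.
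\end{abstract}

\section{Introduction}
Many data sets record which of $n$ objects are linked to which of $m$ attributes, with $m$ far larger than $n$. Each attribute may be seen too rarely to say anything about it, and yet the objects can be clustered, because similar objects share attributes more often. The standard spectral approach takes the adjacency matrix $A$, deletes the diagonal of $AA^\top$, and clusters the rows of the leading eigenvectors.

Braun \cite{braun} analyzed this method under the Bipartite Stochastic Block Model (BiSBM). Let $P=\E A$, and let $p$ bound its entries. Theorem 2 of \cite{braun} states that the leading eigenvectors are within $c/\sqrt n$ of those of $PP^\top$ in every row, provided that $nmp^2\ge C\log n$, $m\gtrsim n\log^2n$ and $mp^2=o(1)$. It assumes a bounded number of balanced communities on both sides. It also assumes that every non-zero eigenvalue of $PP^\top$ has the maximal order $nmp^2$. This excludes weak signals, and it is unstable: an arbitrarily small perturbation of a rank-deficient model violates it. Braun and Tyagi \cite[Remark 1]{bt} point out the problem of analyzing the method without a spectral gap, and \cite{braun} removes the assumption only in part.

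We remove it entirely, together with the block structure. To do so, we weight the eigenvectors by the square roots of their eigenvalues and discard those below a threshold. The resulting embedding is accurate in every row, wherever the threshold falls in the spectrum, as long as it exceeds the noise level.

\subsection{Main contributions}
\begin{itemize}
\item We prove an $\ell_{2\to\infty}$ bound for the spectral embedding of an arbitrary bipartite graph with independent edges (Theorem \ref{thm:main}). It involves no eigengap, rank, condition number or factor $\log m$. The same analysis gives the main theorem of \cite{braun} with an explicit rate and under weaker conditions (Corollary \ref{cor:1}).
\item We deduce exact recovery from a separation condition alone (Corollary \ref{cor:2}). The communities may be numerous, unbalanced and heterogeneous, and the algorithm needs to know neither the sparsity nor the separation.
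\item We prove lower bounds (Theorem \ref{thm:lower}). For $m\ge n\log^2n$ and communities of size at least $n/\log n$, they determine the optimal separation up to an absolute constant, at all densities and signal strengths.
\end{itemize}

\subsection{Related work}
\paragraph{Bipartite graphs and spectral clustering.} Diagonal deletion was analyzed for the BiSBM by Florescu and Perkins \cite{fp}. Iterative methods achieve exact recovery at $nmp^2\gtrsim\log n$ for two communities \cite{nst}, and for a fixed number of communities under full-rank and diagonal dominance conditions \cite{bt}. The entrywise bounds of Cai et al.\ \cite{cai} require $nmp^2\gtrsim\log^2m$ and depend on the condition number. Qing \cite{qing} recently treated growing and unbalanced communities, assuming a full-rank connectivity matrix and conditions that are polynomial in its condition number.

\paragraph{Bounds without a spectral gap.} For Gaussian and sub-Gaussian mixtures, spectral clustering is analyzed without a gap in \cite{lzz,zz}. Giraud and Verzelen \cite{gv} obtain a separation condition similar to ours for a semidefinite program. These results use the sub-Gaussian variance proxy, which for a sparse Bernoulli variable is of order $1/\log(1/p)$ instead of $p$.

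The closest work is by Zhou and Chen. They remove the condition number from the analysis of HeteroPCA \cite{zcw} in \cite{zc1}. For $m\ge n$ and rank $r$, their entrywise bound needs $nmp^2\gtrsim\log^4m$ and $\lambda_r(PP^\top)\gtrsim r^2p\sqrt{nm}\log^2m$. In \cite{zc2} they add a threshold and cluster tensor block models with no condition on the least singular value, again with polylogarithmic losses in the sparsity and the separation. Our algorithm borrows their combination of thresholding and diagonal imputation. Our guarantee reaches the optimal sparsity and does not require low rank.

\paragraph{Entrywise eigenvector analysis.} We combine the Neumann series of Eldridge, Belkin and Wang \cite{ebw} with leave-one-out arguments \cite{afwz}. Powers of the hollowed noise matrix were already bounded by leave-one-out in \cite{zc1}, with extra logarithmic factors. Lemmas \ref{lem:row} and \ref{lem:power} remove this loss. The proofs also use the moment comparison method of Bandeira and van Handel \cite{bvh} and Gaussian smoothing in the style of \cite{cg,zh}. The low-degree calculation is adapted from sparse PCA \cite{dkwb}.

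\subsection{Notations}
Our $n,m,p$ are the $n_1,n_2,p_{max}$ of \cite{braun}, and we write $t=\log n$. Constants, including those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute unless stated otherwise. For a matrix $Q$, the $i$-th row is $Q_{i:}$, the spectral and Frobenius norms are $\|Q\|$ and $\|Q\|_F$, and $\|Q\|_{2\to\infty}=\max_i\|Q_{i:}\|$. The diagonal part of a square matrix is $\diag(Q)$, and $\calH(Q)=Q-\diag(Q)$. For matrices of equal size,
\[ \dti(Q,Q')=\min_{O\text{ orthogonal}}\|QO-Q'\|_{2\to\infty}. \]

\section{Model and algorithm description}
\subsection{Bipartite graphs with independent edges}
Let $0<p\le1$ and $P\in[0,p]^{n\times m}$. We observe independent Bernoulli variables $A_{ij}\sim\calB(P_{ij})$. Put
\[ X=A-P,\qquad B=\calH(AA^\top),\qquad B^*=PP^\top,\qquad \beta=\max_i\|P_{i:}\|^2 .\]
Write $B^*=U^*\Lambda^*U^{*\top}$, where $\Lambda^*$ contains the non-zero eigenvalues $\lambda_1^*\ge\dots\ge\lambda_r^*$. The BiSBM is the case $P_{ij}=\Pi_{z_iz'_j}$, with labels $z\in[K]^n$, $z'\in[L]^m$ and $\Pi\in[0,p]^{K\times L}$. We allow any $L\le m$.

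Our bound depends on $P$ through how well each row is approximated by a well-spread combination of rows.

\begin{definition}\label{def:adm}
Let $s_0=4\cdot10^6$. A pair $(s,R)$ with $s_0\le s\le n$ is \emph{admissible} if for every $i\in[n]$ there is $w\in\R^n$ with $\|w\|^2\le1/s$ and $\|P_{i:}-w^\top P\|\le R$. Its \emph{noise level} is
\[ \nu=p\sqrt{m(n+s\log n)}+(1+np)\log n+sR^2 .\]
\end{definition}

\begin{remark}\label{rem:adm}
The pair $(s,\sqrt\beta)$ is always admissible, by taking $w=0$. If every row of $P$ has at least $s$ rows within distance $R$, then $(s,R)$ is admissible, by taking $w$ uniform on those rows. If $\|U^*\|_{2\to\infty}^2\le1/s$, then $(s,0)$ is admissible, by taking $w=U^*U^{*\top}e_i$. The last condition holds for every BiSBM whose row communities have size at least $s$. We have not tried to optimize $s_0$ or the other numerical constants.
\end{remark}

For a partition $z$ of the rows into $K\ge2$ communities, define
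\[ \Delta=\min_{z_i\ne z_j}\|P_{i:}-P_{j:}\|,\qquad \Delta_{in}=\max_{z_i=z_j}\|P_{i:}-P_{j:}\| .\]
Under the BiSBM, $\Delta_{in}=0$. \textbf{Exact recovery} means returning $z$ up to a permutation of the labels.

\subsection{Algorithm description}
Let $M$ be a symmetric $n\times n$ matrix and $\tau>0$. Collect the eigenvalues of $M$ that are at least $\tau$ in a diagonal matrix $\Lambda$, and the corresponding eigenvectors in $U$. Set
\[ \Phi_\tau(M)=U\Lambda^{1/2},\qquad \Phi^*=U^*\Lambda^{*1/2}, \]
both padded with zero columns to size $n\times n$. Since $\Phi^*\Phi^{*\top}=PP^\top$, the rows of $\Phi^*$ have the same pairwise distances as those of $P$. Starting from $B^{(0)}=B$, define for $k\ge0$
\begin{equation}\label{eq:iter}
\tau_k=2^{-k}nm,\qquad \Phi^{(k)}=\Phi_{\tau_k}(B^{(k)}),\qquad B^{(k+1)}=B+\diag\big(\Phi^{(k)}\Phi^{(k)\top}\big).
\end{equation}
Algorithm \ref{alg} lowers the threshold until $K$ distinct groups become visible.

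\begin{algorithm}[hbt!]
\caption{Thresholded spectral method on $\calH(AA^\top)$}\label{alg}
\textbf{Input:} $A$, the number $K$ of communities, and a lower bound $s$ on their sizes.
\begin{algorithmic}[1]
\For{$k=0,1,\dots,\lfloor\log_2(nm)\rfloor$}
\State Compute $\Phi^{(k)}$ by \eqref{eq:iter}.
\State Scan its rows, keeping each one that is more than $130\sqrt{\tau_k/s}$ from all rows already kept.
\State If $K$ rows were kept, assign every row to the nearest of them and stop.
\EndFor
\end{algorithmic}
\textbf{Output:} The resulting partition.
\end{algorithm}

\paragraph{Computational complexity.} After forming $B$, the cost is that of $O(\log(nm))$ eigendecompositions of $n\times n$ matrices.

\section{Main results}
We begin with the spectral norm of the noise. A bound of this form appears in \cite[Lemma 5]{bt} under conditions on $m/n$. We need it without any condition.

\begin{theorem}\label{thm:norm}
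With probability $1-O(n^{-11})$, we have $\|\calH(XX^\top)\|\lesssim p\sqrt{nm}+np+\log n$.
\end{theorem}

\begin{remark}
Theorem 1 of \cite{braun} asserts that $\|B-\E B\|\lesssim p\sqrt{nm}$ when $m\gtrsim n\log^2n$ and $nmp^2\gtrsim\log n$. This fails when $m\asymp n\log^2n$, $nmp^2\asymp\log n$ and all $P_{ij}\asymp p$. Indeed, let $k=\lfloor\log n/(2\log\log n)\rfloor$. For large $n$, each column has at least $k$ ones with probability at least $\frac12(cnp/k)^k\ge\frac12n^{-3/4}$, so some column does with probability $1-o(1)$. Testing on the normalized indicator of these $k$ rows gives $\|B-\E B\|\ge k-1-kmp^2\gg p\sqrt{nm}$. We do not use that assertion. Corollary \ref{cor:1} shows that the eigenvector bound derived from it is nevertheless true.
\end{remark}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0\ge1$ such that, for every $P\in[0,p]^{n\times m}$ and every admissible pair $(s,R)$, the following hold with probability $1-O(n^{-10})$.
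\begin{enumerate}
\item For all $\tau\ge C_0(\nu+\beta)$, we have $\dti(\Phi_\tau(B),\Phi^*)\le32\sqrt{\tau/s}$.
\item For all $k$ with $\tau_k\ge C_0\nu$, we have $\dti(\Phi^{(k)},\Phi^*)\le32\sqrt{\tau_k/s}$.
\end{enumerate}
\end{theorem}

If $mp^2\le n$, then $\beta\le mp^2\le\nu$. So the diagonal update in \eqref{eq:iter} is only needed for denser graphs. When a spectral gap is present, the same analysis controls the unweighted eigenvectors.

\begin{corollary}\label{cor:1}
Suppose that $\|U^*\|_{2\to\infty}^2\le1/s$ with $s\ge s_0$, take $R=0$, and assume $\lambda_r^*\ge4C_0(\nu+\beta)$. Let $U$ contain the top $r$ eigenvectors of $B$. With probability $1-O(n^{-10})$,
\[ \dti(U,U^*)\lesssim\frac1{\sqrt s}\left(\sqrt{\frac{np\log n}{\lambda_r^*}}+\frac{\nu+\beta}{\lambda_r^*}\right). \]
\end{corollary}

In the model of \cite{braun}, $s\asymp n$ and $\lambda_r^*\asymp nmp^2$, with constants depending on the fixed model parameters. For large $n$, the corollary then requires only $\min(nmp^2,mp)\ge C\log n$, and it gives
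\[ \dti(U,U^*)\lesssim\frac1{\sqrt n}\left(\sqrt{\frac{\log n}{nmp^2}}+\sqrt{\frac{\log n}{mp}}+\frac1n\right). \]
This contains Theorem 2 of \cite{braun}. The next result needs no gap.

\begin{corollary}\label{cor:2}
Let $P\in[0,p]^{n\times m}$, and let $z$ have $K\ge2$ communities, each of size at least $s\ge s_0$. There is an absolute constant $C$ such that, if
\begin{equation}\label{eq:sep}
\Delta^2\ge C\Delta_{in}^2+Cp\left(\sqrt{\frac{m\log n}{s}}+\frac{\sqrt{nm}}s+\frac{n\log n}s\right),
\end{equation}
then Algorithm \ref{alg} achieves exact recovery with probability $1-O(n^{-10})$.
\end{corollary}

For example, take $K=L$ communities of equal size, $\Pi=(p-p')I+p'\indic\indic^\top$ with $0\le p'<p$, and $m\ge n\log^2n$. Then \eqref{eq:sep} reads $nm(p-p')^4/p^2\gtrsim K^3(K+\log n)$. Here $K$ may grow polynomially and $p'/p$ may tend to one.

For the converse, let $\mathcal P(K,s,p,\Delta)$ be the set of $n\times m$ BiSBMs with $K$ row communities of size at least $s$, edge probabilities at most $p$, and separation at least $\Delta$. The separation always satisfies $\Delta^2\le mp^2$.

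\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for all large $n$, all integers $s\ge1$ and all $0<\Delta^2\le mp^2/16$.
\begin{enumerate}
\item Let $K\ge2$, $K(s+1)\le n$ and $m\ge24\log n$. If $\Delta^2\le cp\,(\sqrt{m\log n/s}+\log n)$, then every estimator fails to recover the partition with probability at least $1/2$ on some model in $\mathcal P(K,s,p,\Delta)$.
\item Let $s\le n/8$ and $\Delta^2\le cp\sqrt{nm}/s$. Let $\mathbb Q$ be the law of a matrix with i.i.d.\ $\calB(p/2)$ entries. There is a mixture $\prob$ of BiSBMs, giving weight at least $1-3e^{-s/4}$ to $\mathcal P(3,s,p,\Delta)$, such that every polynomial $f$ of degree at most $s^2/n$ satisfies
\[ |\E_{\prob}f(A)-\E_{\mathbb Q}f(A)|\le\tfrac1{10}\sqrt{\Var_{\mathbb Q}f(A)} .\]
\end{enumerate}
\end{theorem}

\begin{remark}
By part 1, the separation \eqref{eq:sep} is optimal for the BiSBM, up to a constant, in two cases: when $s\asymp n$, and when $m\gtrsim n\log^2n$ and $s\gtrsim n/\log n$. An embedding with row-wise error below $\Delta/4$ reveals the partition. Hence the rate $\sqrt{\nu/s}$ of Theorem \ref{thm:main} with $R=0$ is also optimal in these cases, within the range of Theorem \ref{thm:lower}.

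For $s\ll n/\log n$, part 2 concerns low-degree tests. It is evidence, and not a proof, that efficient algorithms need the term $\sqrt{nm}/s$. We do not claim that the last term of \eqref{eq:sep} is optimal when both $m\ll n\log^2n$ and $s\ll n$.
\end{remark}

\section{Proof of Theorem \ref{thm:norm}}
We compare the moments of $\calH(XX^\top)$ with those built from a dense sign matrix of suitable shape. The standard inequalities (T1)--(T4) used from now on are stated in the appendix. Let $\ell=2\lceil t\rceil$.

\paragraph{Step 1.} Let $X'$ be an independent copy of $X$, and let $Y=(X-X')/2$. The entries of $Y$ are symmetric and bounded by one, with $\E Y_{ij}^2\le p$. Since $\E[\calH(YY^\top)\mid X]=\calH(XX^\top)/4$, Jensen's inequality gives
\[ \E\|\calH(XX^\top)\|^\ell\le4^\ell\,\E\tr\calH(YY^\top)^\ell .\]
The trace is a sum over closed walks $i_1,j_1,i_2,\dots,i_\ell,j_\ell,i_{\ell+1}=i_1$ with $i_k\ne i_{k+1}$ for all $k$. Only walks that use each edge an even number of times have non-zero expectation. Such a walk, with $a$ distinct rows, $b$ distinct columns and $h$ distinct edges, contributes at most $p^h$. Connectedness gives $h\ge a+b-1$. Also $h\ge2b$, because each visited column has two distinct neighbors.

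\paragraph{Step 2.} Let $x=\max(np,t)\in[np,n]$ and $y=nmp^2/x$. We claim that
\[ n^{a-1}m^bp^h\le(nmp^2)^bx^{a-1-b}=x^{a-1}y^b .\]
If $a-1\ge b$, this follows from $x\ge np$ and $h\ge a+b-1$. Otherwise it follows from $x\le n$ and $h\ge2b$. Group the contributing walks into shapes, that is, classes under relabeling of rows and of columns. Then
\[ \E\tr\calH(YY^\top)^\ell\le n\sum_{\text{shapes}}x^{a-1}y^b, \]
where the sum includes all shapes of such walks, whether or not they fit in $[n]\times[m]$.

\paragraph{Step 3.} Let $G$ be an $n'\times m'$ matrix of independent uniform signs, with $n'=\lceil x\rceil+\ell$ and $m'=\lceil y\rceil+\ell$. Since $a,b\le\ell$, each shape has at least $n'x^{a-1}y^b$ labelings in $[n']\times[m']$. Each labeling contributes exactly one to $\E\tr\calH(GG^\top)^\ell$, and all other walks contribute zero. Therefore
\[ \sum_{\text{shapes}}x^{a-1}y^b\le\frac1{n'}\E\tr\calH(GG^\top)^\ell\le\E\|GG^\top-m'I\|^\ell\le\big(C(\sqrt{n'm'}+n')\big)^\ell .\]
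The last step integrates the tail bound (T4) and uses $\ell\le n'$. As $n'\lesssim x$ and $m'\lesssim x+y$, we obtain $\E\|\calH(XX^\top)\|^\ell\le n\,(C'(p\sqrt{nm}+x))^\ell$. By Markov's inequality, the norm exceeds $e^6C'(p\sqrt{nm}+x)$ with probability at most $ne^{-6\ell}\le n^{-11}$. \qed

\section{Entrywise analysis of the spectral method}
\subsection{Notations and preliminary results}
Fix an admissible pair $(s,R)$. We work with the norm
\[ \nn{Q}=\max\big(\|Q\|,\sqrt s\,\|Q\|_{2\to\infty}\big). \]
It depends only on $QQ^\top$, and it satisfies $\nn{QT}\le\nn Q\|T\|$ and $\nn Q\le\sqrt s\|Q\|$.

Let $\Theta$ be the projector onto the eigenvectors of $B^*$ with eigenvalue at least $\nu$, and let $\Theta_\perp=I-\Theta$. Define
\[ S=(B^*+\nu I)^{1/2},\quad S'=(B^*+\tfrac\nu sI)^{1/2},\quad W=\Theta_\perp S',\quad \Xi=XP^\top S^{-1},\quad \Xi'=XP^\top S'^{-1}. \]

\begin{lemma}\label{lem:prelim}
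We have $\nn\Theta\le2$, $\nn{\Theta_\perp\Phi^*}\le2\sqrt\nu$, $\nn W\le3\sqrt\nu$, and $\nn{\Theta_\perp Q}\le3\nn Q$ for all $Q$. Moreover, with probability $1-O(n^{-11})$,
\[ \max(\nn\Xi,\|\Xi'\|)\lesssim\sqrt{npt},\qquad \sqrt s\,\|\diag(XP^\top)\|\lesssim\nu .\]
\end{lemma}
\begin{proof}
Write $P_{i:}=w^\top P+(P_{i:}-w^\top P)$ as in Definition \ref{def:adm}. Since $sR^2\le\nu$, every matrix $T$ satisfies
\[ \nn{PT}\le\|PT\|+\sqrt\nu\,\|T\| .\]
The singular value decomposition of $P$ shows that $\Theta=PT$ for some $T$ with $\|T\|\le\nu^{-1/2}$. Likewise, $\Theta_\perp P=PT'$ with $\|T'\|\le1$, and $\|\Theta_\perp P\|\le\sqrt\nu$. Hence $\nn\Theta\le2$ and $\nn{\Theta_\perp\Phi^*}=\nn{\Theta_\perp P}\le2\sqrt\nu$. From $WW^\top=\Theta_\perp B^*\Theta_\perp+(\nu/s)\Theta_\perp$ we get $\nn W^2\le5\nu$. Also $\nn{\Theta_\perp Q}\le\nn Q+\nn\Theta\|Q\|\le3\nn Q$.

Let $V=P^\top S^{-1}$ and $V'=P^\top S'^{-1}$. Both have spectral norm at most one. The columns of $P$ have norm at most $p\sqrt n$, and $\nu\ge npt$. It follows that
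\[ \|V\|_{2\to\infty}\le\sqrt{p/t},\qquad \|V'\|_{2\to\infty}\le\sqrt{sp/t}. \]
In addition, $\|V\|_F^2\le\|\Theta\|_F^2+\|\Theta_\perp P\|_F^2/\nu\le8n/s$.

We apply (T1) three times. The sum $\Xi'=\sum_{i,j}X_{ij}e_iV'_{j:}$ has variance parameter at most $np$, so $\|\Xi\|\le\|\Xi'\|\lesssim\sqrt{npt}$. The sum $\Xi_{i:}=\sum_jX_{ij}V_{j:}$ has variance parameter at most $8np/s$, so $\|\Xi_{i:}\|\lesssim\sqrt{npt/s}$. Finally, $|\sum_jX_{ij}P_{ij}|\lesssim\sqrt{mp^3t}+pt\le\nu/\sqrt s$. A union bound over $i$ completes the proof.
\end{proof}

\subsection{A decoupling argument for powers of the noise}
Let $X_{-i}$ denote the rows of $X$ other than the $i$-th. A direct application of Bernstein's inequality in the next lemma would lose a factor equal to the largest column degree. We avoid this by conditioning on the columns of low degree and averaging over the others.

\begin{lemma}\label{lem:row}
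Fix $i$, and let $Q\in\R^{n\times n}$ be a function of $X_{-i}$. With probability $1-O(n^{-12})$,
\[ \sqrt s\,\|\calH(XX^\top)_{i:}Q\|\lesssim\nu\nn Q .\]
\end{lemma}
\begin{proof}
By homogeneity, assume $\nn Q\le1$. Then $\|Q\|_F^2\le n/s$. Let $x_j$ be the $j$-th column of $X$ with its $i$-th entry replaced by zero, and let $d_j=\|x_j\|_1$. Set
\[ \bar n=n+st,\qquad \gamma=\frac t{16\nu},\qquad \omega=\frac{2nt}{\bar n}\in[1,2t],\qquad d=8np+4\log\omega,\qquad v_j=\gamma\sqrt s\,Q^\top x_j .\]
Then $\gamma(1+np)\le1/16$ and $\|v_j\|\le\gamma d_j$. It suffices to prove that $\|\sum_jX_{ij}v_j\|\lesssim t$. Since $|X_{kj}|\le1$ and $\E|X_{kj}|\le2p$, we have
\begin{equation}\label{eq:mgf}
\E e^{\theta d_j}\le(1+4\theta p)^n\le e^{4\theta np}\qquad(0\le\theta\le1).
\end{equation}

\emph{Columns with $d_j>d$.} For $u>d$ we have $u^2e^{\gamma u}\le u^2e^{u/16}e^{(u-d)/4}\lesssim e^{-d/4}(e^{u/2}-1)$. By \eqref{eq:mgf},
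\[ \E\big[d_j^2e^{\gamma d_j}\indic_{\{d_j>d\}}\big]\lesssim\omega^{-1}e^{-2np}(e^{2np}-1)\le2np/\omega .\]
Apply (T3) conditionally on $X_{-i}$, using $e^u-u\le1+u^2e^u$ for $u\ge0$, and then take expectations. This gives
\[ \E\cosh\Big\|\sum_{j:\,d_j>d}X_{ij}v_j\Big\|\le\E\prod_j\Big(1+p\gamma^2d_j^2e^{\gamma d_j}\indic_{\{d_j>d\}}\Big)\le\exp\Big(\frac{C\gamma^2nmp^2}\omega\Big). \]
The second step holds because the factors no longer involve $Q$ and are independent. Since $nmp^2/\omega=mp^2\bar n/(2t)\le\nu^2/t$, the right side is at most $e^{Ct}$. By Markov's inequality, this part of the sum has norm $O(t)$ with probability at least $1-n^{-12}$.

\emph{Columns with $d_j\le d$.} Let $G_j=e^{2\gamma d_j}x_jx_j^\top\indic_{\{d_j\le d\}}$ and $G=\sum_jG_j$. As $\|x_j\|^2\le d_j$ and $2\gamma d\le1+\frac12\log\omega$, we have
\[ \|G_j\|\le e\sqrt\omega\,d\lesssim\omega(1+np). \]
Next, consider $\E[e^{2\gamma d_j}x_jx_j^\top]$, which dominates $\E G_j$. Each of its entries factorizes over the coordinates of $x_j$. By \eqref{eq:mgf}, the diagonal entries are $O(p)$. The off-diagonal entries are $O(\gamma^2p^2)$, because
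\[ |\E X_{kj}e^{2\gamma|X_{kj}|}|=|\E X_{kj}(e^{2\gamma|X_{kj}|}-1)|\le4\gamma p .\]
Thus $\|\E G_j\|\lesssim p+n\gamma^2p^2\lesssim p$. By (T2), with probability at least $1-n^{-12}$ we have $\|G\|\lesssim mp+\omega(1+np)t$, and hence
\[ p\bar n\|G\|\lesssim mp^2\bar n+2np(1+np)t^2\lesssim\nu^2 .\]
Condition on a value of $X_{-i}$ for which this holds. We apply Lemma \ref{lem:smooth} to the vectors $v_j$ with $d_j\le d$, which satisfy $\|v_j\|\le\gamma d\le2t$. The matrix $\Sigma$ of that lemma obeys $\Sigma\preceq p\gamma^2s\,Q^\top GQ$. Therefore
\[ \|\Sigma\|+\frac{\tr\Sigma}t\le p\gamma^2\|G\|\Big(s+\frac nt\Big)=\frac{\gamma^2p\bar n\|G\|}t\lesssim t .\]
So this part of the sum also has norm $O(t)$ with probability $1-O(n^{-12})$.
\end{proof}

\begin{lemma}\label{lem:power}
Let $N=\calH(XX^\top)+D$, where $D$ is deterministic and diagonal. Let $Q\in\R^{n\times n}$ be such that each row $Q_{i:}$ is a function of $X_{i:}$. With probability $1-O(n^{-10})$,
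\[ \nn{N^kQ}\le\big(C(\nu+\|D\|)\big)^k\nn Q\qquad\text{for all }k\ge0 .\]
\end{lemma}
\begin{proof}
Let $J_i=I-e_ie_i^\top$ and $Q^{(i)}_l=(J_iNJ_i)^lJ_iQ$. This matrix is a function of $X_{-i}$. Its $i$-th row is zero, so $N_{i:}Q_l^{(i)}=\calH(XX^\top)_{i:}Q_l^{(i)}$. Let $\mu$ be a large enough constant multiple of $\nu+\|D\|$. By Theorem \ref{thm:norm}, Lemma \ref{lem:row} and a union bound, with probability $1-O(n^{-10})$,
\[ \|N\|\le\mu,\qquad \sqrt s\,\|N_{i:}Q_l^{(i)}\|\le\mu\nn{Q_l^{(i)}}\quad\text{for all }i\in[n],\ 0\le l<n .\]
The rest of the proof is deterministic, and we normalize $\nn Q=1$.

We have $Q=Q_0^{(i)}+e_iQ_{i:}$ and $NQ_l^{(i)}=Q_{l+1}^{(i)}+e_iN_{i:}Q_l^{(i)}$. Telescoping yields
\begin{equation}\label{eq:tele}
N^kQ-Q_k^{(i)}=N^ke_iQ_{i:}+\sum_{l=0}^{k-1}N^{k-1-l}e_i\,N_{i:}Q_l^{(i)} .
\end{equation}
Let $y_k=\sqrt s\,\mu^{-k}\max_i\|N^kQ-Q_k^{(i)}\|$. The $i$-th row of $Q_k^{(i)}$ vanishes, so $\sqrt s\|N^kQ\|_{2\to\infty}\le\mu^ky_k$. By the triangle inequality, $\sqrt s\|Q_k^{(i)}\|_{2\to\infty}\le2\mu^ky_k$. Both $N^kQ$ and $Q_k^{(i)}$ have spectral norm at most $\mu^k$. For $k\le n$, identity \eqref{eq:tele} therefore gives
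\[ y_k\le1+\sum_{l<k}\max(1,2y_l). \]
By induction $y_k\le3^k$, so $\nn{N^kQ}\le(3\mu)^k$. For $k>n$, we simply have $\nn{N^kQ}\le\sqrt s\mu^k\le(3\mu)^k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $D$ be either $0$ or $-\diag(B^*)$, and put
\[ N=\calH(XX^\top)+D,\qquad \xi=C_1\sqrt{npt},\qquad \rho=C_2(\nu+\|D\|). \]
Choose $C_1$, and then $C_2$, large enough. By Theorem \ref{thm:norm} and Lemmas \ref{lem:prelim} and \ref{lem:power}, there is an event $\calE$ of probability $1-O(n^{-10})$ on which, for both choices of $D$,
\begin{gather*}
\max\big(\nu,\ \xi^2,\ \|N\|,\ 2\sqrt s\,\|\diag(XP^\top)\|\big)\le\rho,\qquad \max(\nn\Xi,\|\Xi'\|)\le\xi,\\
\nn{N^kQ}\le\rho^k\nn Q\quad\text{for all }k\ge0\text{ and }Q\in\{\Theta,W,\Xi\}.
\end{gather*}
Let $M_0=PA^\top+XP^\top=AA^\top-XX^\top$, so that
\begin{equation}\label{eq:B}
B=M_0+\calH(XX^\top)-\diag(M_0).
\end{equation}
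The next lemma is deterministic. In particular, $\Gamma$ may depend on the data in any way.

\begin{lemma}\label{lem:det}
On $\calE$, let $\tau\ge200\rho$ and let $\Gamma$ be symmetric with $\|\Gamma\|\le10\tau/\sqrt s$. Put $M=M_0+N+\Gamma$ and $\Phi=\Phi_\tau(M)$. Then
\begin{enumerate}
\item $\nn{\Theta_\perp\Phi}\le60(\xi+\rho/\sqrt\tau)+2\sqrt s\,\|\Gamma\|/\sqrt\tau\le27\sqrt\tau$;
\item $\dti(\Phi,\Phi^*)\le32\sqrt{\tau/s}$;
\item $\|\diag(\Phi\Phi^\top-M_0)\|\le5\tau/\sqrt s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\sqrt s\ge2000$, we have $\|\Gamma\|\le\tau/200$. Also $\max(\xi,\sqrt\nu)\le0.1\sqrt\tau$. Let $Y=S+\Xi$. From $\Xi S=XP^\top$ we obtain
\begin{equation}\label{eq:Y}
M=YY^\top+F,\qquad F=N+\Gamma-\nu I-\Xi\Xi^\top,\qquad \|F\|\le0.02\tau .
\end{equation}

\emph{Proof of 1.} Let $U,\Lambda$ be the eigenpairs that define $\Phi$. We drop the zero columns and assume that $U$ is not empty, the other case being trivial. By \eqref{eq:Y}, $\|Y^\top U\Lambda^{-1/2}\|^2\le1.02$. Hence
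\[ T_2:=SU\Lambda^{-1/2}=(Y-\Xi)^\top U\Lambda^{-1/2}\quad\text{satisfies}\quad\|T_2\|\le2 .\]
Since $PX^\top=S'\Xi'^\top$, we can also write
\[ \Theta_\perp PA^\top=WT_1,\qquad T_1=\Theta_\perp S'^{-1}B^*+\Xi'^\top,\qquad \nn W\|T_1\|\le3\sqrt\nu(\sqrt\nu+\xi)\le6\rho .\]
Let $T_0=\Theta PA^\top U\Lambda^{-1}$, and note that $T_0=\Theta T_0$. The equation $MU=U\Lambda$ becomes
\[ U-NU\Lambda^{-1}=T_0+WT_1U\Lambda^{-1}+\Xi T_2\Lambda^{-1/2}+\Gamma U\Lambda^{-1}. \]
Solving for $T_0$ shows that $\|T_0\|\le1+(7\rho+\|\Gamma\|)/\tau+2\xi/\sqrt\tau\le2$. This is where we avoid any dependence on $\lambda_1^*$. As $\|N\|<\tau$, we may iterate the equation. Multiplying the result by $\Lambda^{1/2}$ gives
\begin{align*}
\Phi=T_0\Lambda^{1/2}&+\sum_{k\ge1}N^k\Theta T_0\Lambda^{1/2-k}+\sum_{k\ge0}N^kWT_1U\Lambda^{-1/2-k}\\
&+\sum_{k\ge0}N^k\Xi T_2\Lambda^{-k}+\sum_{k\ge0}N^k\Gamma U\Lambda^{-1/2-k}.
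\end{align*}
On $\calE$, the first three series have $\nn\cdot$-norm at most $8\rho/\sqrt\tau$, $12\rho/\sqrt\tau$ and $4\xi$ respectively. The last has spectral norm at most $2\|\Gamma\|/\sqrt\tau$. Now multiply on the left by $\Theta_\perp$, which annihilates $T_0$. The claim follows from $\nn{\Theta_\perp Q}\le3\nn Q$ for the first three series and $\nn{\Theta_\perp Q}\le\sqrt s\|Q\|$ for the last.

\emph{Proof of 2.} By \eqref{eq:Y}, the discarded eigenvalues of $M$ lie in $[-0.02\tau,\tau)$. So $\|\Phi\Phi^\top-M\|\le\tau$ and $\|\Phi\Phi^\top-YY^\top\|\le1.02\tau$.

Positive semidefinite matrices satisfy $\|G_1^{1/2}-G_2^{1/2}\|\le\|G_1-G_2\|^{1/2}$ \cite[Theorem X.1.1]{bhatia}. By polar decomposition, square matrices therefore satisfy $\min_O\|Y_1O-Y_2\|\le\|Y_1Y_1^\top-Y_2Y_2^\top\|^{1/2}$. Apply this to the pairs $(\Phi,Y)$ and $(S,\Phi^*)$, and use $\|Y-S\|\le\xi$. We find an orthogonal $O$ with
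\[ \|\Phi O-\Phi^*\|\le\sqrt{1.02\tau}+\xi+\sqrt\nu\le2\sqrt\tau .\]
By Lemma \ref{lem:prelim} and part 1,
\[ \nn{\Phi O-\Phi^*}\le\nn\Theta\|\Phi O-\Phi^*\|+\nn{\Theta_\perp\Phi}+\nn{\Theta_\perp\Phi^*}\le(4+27+1)\sqrt\tau .\]

\emph{Proof of 3.} Let $Z=\Phi\Phi^\top-M_0$. Then $\|Z\|\le\tau+\|N\|+\|\Gamma\|\le1.01\tau$, and
\[ Z=\Theta Z+\Theta_\perp Z\Theta+\Theta_\perp\Phi\Phi^\top\Theta_\perp-\Theta_\perp M_0\Theta_\perp .\]
We bound the diagonal entries of each term in absolute value. For each of the first two terms, the bound is $\|\Theta\|_{2\to\infty}\|Z\|\le2.02\tau/\sqrt s$. For the third, it is $27^2\tau/s\le0.4\tau/\sqrt s$. For the fourth, write $\Theta_\perp M_0\Theta_\perp=WT_1\Theta_\perp+\Theta_\perp\Xi S\Theta_\perp$. Its $\nn\cdot$-norm is at most $6\rho+3\xi\sqrt{2\nu}\le11\rho$, so its entries are at most $0.1\tau/\sqrt s$. The total is below $5\tau/\sqrt s$.
\end{proof}

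We now prove the theorem on $\calE$, with $C_0=200C_2$.

For part 1, take $D=-\diag(B^*)$, which has norm $\beta$. By \eqref{eq:B}, $B=M_0+N+\Gamma$ with $\Gamma=-2\diag(XP^\top)$, and $\|\Gamma\|\le\rho/\sqrt s$. Part 2 of Lemma \ref{lem:det} gives the result.

For part 2, take $D=0$ and write $B^{(k)}=M_0+N+\Gamma_k$. By \eqref{eq:iter} and \eqref{eq:B},
\[ \Gamma_0=-\diag(M_0),\qquad \Gamma_{k+1}=\diag\big(\Phi^{(k)}\Phi^{(k)\top}-M_0\big). \]
We have $\|\Gamma_0\|\le3m\le10\tau_0/\sqrt s$. If $\tau_k\ge C_0\nu$ and $\|\Gamma_k\|\le10\tau_k/\sqrt s$, then part 3 of Lemma \ref{lem:det} gives $\|\Gamma_{k+1}\|\le5\tau_k/\sqrt s=10\tau_{k+1}/\sqrt s$. By induction, the lemma applies at every $k$ with $\tau_k\ge C_0\nu$, and its part 2 concludes the proof. \qed

\subsection{Proof of Corollary \ref{cor:1}}
Take $\tau=\lambda_r^*/4$, and decompose $B$ as in the proof of part 1 of Theorem \ref{thm:main}. Since $\lambda_r^*\ge\nu$, we have $\Theta=U^*U^{*\top}$. For a unit vector $x$ in the range of $\Theta$, \eqref{eq:Y} gives $x^\top Bx\ge(2\sqrt\tau-\xi)^2-0.02\tau\ge\tau$. For a unit vector in its kernel, $x^\top M_0x=0$, so $x^\top Bx\le0.01\tau$. By the Courant--Fischer theorem, exactly $r$ eigenvalues of $B$ are at least $\tau$. Part 1 of Lemma \ref{lem:det} then yields
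\[ \nn{\Theta_\perp U}\le\nn{\Theta_\perp\Phi_\tau(B)}/\sqrt\tau\lesssim\xi/\sqrt\tau+\rho/\tau .\]
Take a singular value decomposition $U^{*\top}U=O_1\Sigma O_2^\top$, and let $O=O_2O_1^\top$. Then
\[ UO-U^*=\Theta_\perp UO+U^*O_1(\Sigma-I)O_1^\top,\qquad \|I-\Sigma\|\le\|I-\Sigma^2\|=\|\Theta_\perp U\|^2\le\|\Theta_\perp U\| .\]
As $\nn{U^*}=1$, we conclude that $\nn{UO-U^*}\le2\nn{\Theta_\perp U}$. \qed

\subsection{Proof of Corollary \ref{cor:2}}
By Remark \ref{rem:adm}, the pair $(s,\Delta_{in})$ is admissible. Since $\Delta^2\le mp^2$, condition \eqref{eq:sep} with $C\ge1$ implies $smp^2\ge t$, and thus $t\le p\sqrt{mst}$. It follows that $\nu\le2s\Delta^2/C$.

Let $\eta_k=\sqrt{\tau_k/s}$, and let $k^*$ be the first index with $\eta_k\le\Delta/200$. Since $s\Delta^2\le\tau_0$, we have $k^*\ge1$. For $C$ large enough,
\[ \tau_{k^*}>\frac{s\Delta^2}{2\cdot200^2}\ge C_0\nu\ge1 .\]
So part 2 of Theorem \ref{thm:main} applies to every $k\le k^*$, and $\Delta_{in}\le\eta_k$ for these $k$. Two rows of $\Phi^{(k)}$ are then at distance at most $65\eta_k$ if they belong to the same community, and at least $\Delta-64\eta_k$ otherwise.

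At any step $k\le k^*$, the kept rows therefore come from distinct communities. Suppose that there are $K$ of them. Every row is within $65\eta_k$ of the kept row of its own community, and hence more than $130\eta_k-65\eta_k$ away from the other kept rows. So the output is correct. Finally, $\Delta-64\eta_{k^*}>130\eta_{k^*}$, so at step $k^*$ one row of every community is kept. The algorithm stops by that step. \qed

\section{Proof of Theorem \ref{thm:lower}}
Let $q=p/2$, and define $\epsilon\in(0,1/2]$ by $mq^2\epsilon^2=\Delta^2$. We use the bound $\KL(\calB(a)\|\calB(b))\le(a-b)^2/(b(1-b))$.

\paragraph{Proof of 1.} Split $[n]$ into sets $I_1,\dots,I_K$ with $|I_1|=s$ and $|I_k|=s+1$ for $1<k<K$. Then $|I_K|\ge s+1$. Let $\sigma_1,\dots,\sigma_{K-1}$ be independent and uniform on $\{\pm1\}^m$, and let $\sigma_K=0$. Give the rows in $I_k$ the profile $q(\indic+\epsilon\sigma_k)$, and let $\prob_0$ be the law of $A$ averaged over the signs. For $i\notin I_1$, define $\prob_i$ in the same way after moving row $i$ to the first community.

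This gives $n-s\ge n/2$ distinct partitions, whose communities all have size at least $s$. By Hoeffding's inequality, $\|\sigma_k-\sigma_l\|^2\ge m$ for all $k\ne l$, except with probability at most $K^2e^{-m/8}\le1/n$. Outside this exceptional event, all these models belong to $\mathcal P(K,s,p,\Delta)$.

Fix $i\in I_k$ with $k\ne1$. Under both $\prob_i$ and $\prob_0$, the columns are independent, and the rows other than $i$ have the same law. Let $\hat\sigma_{lj}$ be the conditional mean of $\sigma_{lj}$ given these rows. Conditionally on them, $A_{ij}$ has mean $q(1+\epsilon\hat\sigma_{1j})$ under $\prob_i$ and $q(1+\epsilon\hat\sigma_{kj})$ under $\prob_0$. Both means lie in $[q/2,3/4]$. The variables $\hat\sigma_{1j}$ and $\hat\sigma_{kj}$ are independent and centered, so the chain rule gives
\[ \KL(\prob_i\|\prob_0)\le8q\epsilon^2\sum_j\big(\E\hat\sigma_{1j}^2+\E\hat\sigma_{kj}^2\big). \]
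We have $\hat\sigma_{Kj}=0$. For $l\in\{1,k\}$ with $l\ne K$, the sign $\sigma_{lj}$ is observed through exactly $s$ entries. Its mutual information with them is at most $s\max_\pm\KL(\calB(q\pm q\epsilon)\|\calB(q))\le2sq\epsilon^2$. By Pinsker's inequality applied to the posterior, $\E\hat\sigma_{lj}^2$ is at most twice this mutual information. Hence
\[ \KL(\prob_i\|\prob_0)\le16mq\epsilon^2\min(1,4sq\epsilon^2)=\min\Big(\frac{32\Delta^2}p,\frac{256s\Delta^4}{mp^2}\Big)\le\frac t4, \]
where the last step holds for $c\le1/256$. By Fano's inequality, when $i$ is uniform, every estimator of the partition errs with probability at least $1-(t/4+\log2)/\log(n/2)$. After subtracting $1/n$ for the exceptional signs, this is still at least $1/2$ for large $n$.

\paragraph{Proof of 2.} Let $x_1,\dots,x_n$ be i.i.d., equal to $1$ and to $-1$ with probability $2s/n$ each, and to $0$ otherwise. Independently, let $\sigma$ be uniform on $\{\pm1\}^m$. Let $\prob$ be the mixture defined by $P_{ij}=q(1+\epsilon x_i\sigma_j)$. The three values of $x_i$ define communities with separation $\Delta$. By Chernoff's bound, each has size at least $s$ with probability at least $1-e^{-s/4}$.

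For $\alpha\subset[n]\times[m]$, let $\chi_\alpha=\prod_{(i,j)\in\alpha}\big((A_{ij}-q)/\sqrt{q(1-q)}\big)$. These functions form an orthonormal basis under $\mathbb Q$. With $\kappa=q\epsilon^2/(1-q)\le4\Delta^2/(mp)$, we have $\E_\prob\chi_\alpha=\kappa^{|\alpha|/2}\E\prod_{(i,j)\in\alpha}x_i\sigma_j$.

Let $(x',\sigma')$ be an independent copy of $(x,\sigma)$. We pass from sets of size $d$ to ordered $d$-tuples and allow repetitions, which only adds squares. This gives
\[ \sum_{|\alpha|=d}(\E_\prob\chi_\alpha)^2\le\frac{\kappa^d}{d!}\,\E\langle x,x'\rangle^d\,\E\langle\sigma,\sigma'\rangle^d .\]
By Hoeffding's inequality, the $L^d$ norm of $\langle\sigma,\sigma'\rangle$ is $O(\sqrt{md})$. The variable $\langle x,x'\rangle$ is a sum of independent centered terms bounded by one, with total variance $16s^2/n$. By Bernstein's inequality, its $L^d$ norm is $O(s\sqrt{d/n}+d)$, which is $O(s\sqrt{d/n})$ for $d\le s^2/n$. Using $d!\ge(d/e)^d$, we get
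\[ \sum_{1\le|\alpha|\le s^2/n}(\E_\prob\chi_\alpha)^2\le\sum_{d\ge1}\Big(\frac{Cs\Delta^2}{p\sqrt{nm}}\Big)^d\le\frac1{100} \]
for $c$ small enough. Expanding $f$ in the basis $(\chi_\alpha)$ and applying the Cauchy--Schwarz inequality completes the proof. \qed

\appendix
\section{General concentration inequalities}
We use four published results. Recall that $t=\log n$.
\begin{itemize}
\item[(T1)] \emph{Matrix Bernstein} \cite[Theorem 1.6]{tropp}. Let $Z_j$ be independent centered matrices with both dimensions at most $n$ and $\|Z_j\|\le b$. Define the variance parameter $v=\max(\|\sum_j\E Z_jZ_j^\top\|,\|\sum_j\E Z_j^\top Z_j\|)$. Then $\|\sum_jZ_j\|\lesssim\sqrt{vt}+bt$ with probability at least $1-n^{-12}$.
\item[(T2)] \emph{Matrix Chernoff} \cite[Theorem 1.1]{tropp}. Let $G_j$ be independent positive semidefinite $n\times n$ matrices with $\|G_j\|\le b$. Then $\|\sum_jG_j\|\lesssim\|\sum_j\E G_j\|+bt$ with probability at least $1-n^{-12}$.
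\item[(T3)] \emph{Pinelis--Sakhanenko} \cite{ps}. Independent, centered and bounded random vectors $Z_j$ in a Euclidean space satisfy $\E\cosh\|\sum_jZ_j\|\le\prod_j\E(e^{\|Z_j\|}-\|Z_j\|)$.
\item[(T4)] \emph{Sign matrices} \cite[Theorem 4.6.1]{ver}. Let $G$ be an $n'\times m'$ matrix of independent uniform signs, and let $u\ge0$. Then $\|GG^\top-m'I\|\lesssim\sqrt{m'(n'+u)}+n'+u$ with probability at least $1-2e^{-u}$.
\end{itemize}

The last lemma is a vector Bernstein inequality in which large summands enter through weights in the covariance.

\begin{lemma}\label{lem:smooth}
Let $\zeta_j$ be independent and centered, with $|\zeta_j|\le1$ and $\E\zeta_j^2\le p$. Let $v_j$ be deterministic vectors with $\|v_j\|\le2t$, and put $\Sigma=p\sum_je^{2\|v_j\|}v_jv_j^\top$. With probability at least $1-n^{-12}$,
\[ \Big\|\sum_j\zeta_jv_j\Big\|\le\|\Sigma\|+\frac{\tr\Sigma}t+13t .\]
\end{lemma}
\begin{proof}
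Let $Z=\sum_j\zeta_jv_j$ and $\psi(\theta)=2p\sum_j(\cosh\langle v_j,\theta\rangle-1)$. Since
\[ \log\E e^{a\zeta_j}\le p(e^{|a|}-1-|a|)\le2p(\cosh a-1), \]
we have $\E e^{\langle Z,\theta\rangle-\psi(\theta)}\le1$ for every $\theta$. Let $\pi_w$ be the Gaussian law with mean $w$ and covariance $I/t$. By Fubini's theorem and Markov's inequality, with probability at least $1-n^{-12}$,
\[ \int e^{\langle Z,\theta\rangle-\psi(\theta)}\,d\pi_0(\theta)\le e^{12t}. \]
On this event, change the measure to $\pi_w$ and apply Jensen's inequality. For all unit vectors $w$ simultaneously,
\[ \langle Z,w\rangle\le\int\psi\,d\pi_w+\KL(\pi_w\|\pi_0)+12t\le\int\psi\,d\pi_w+13t .\]
Put $a_j=\langle v_j,w\rangle$ and $b_j=\|v_j\|^2/(2t)$. Both $|a_j|$ and $b_j$ are at most $\|v_j\|$, so
\[ \int(\cosh\langle v_j,\theta\rangle-1)\,d\pi_w=(\cosh a_j-1)e^{b_j}+(e^{b_j}-1)\le\big(a_j^2/2+b_j\big)e^{2\|v_j\|}. \]
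Summing over $j$ gives $\int\psi\,d\pi_w\le w^\top\Sigma w+\tr\Sigma/t$. Taking the supremum over $w$ proves the lemma.
\end{proof}

\end{document}
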